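# Poisson Law for Exceptional Points in the Non-Hermitian Random-Hopping Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the imaginary fluxes at which eigenvalues of the Hatano–Nelson ring with random hopping and zero potential collide and leave the real axis. The bonds are independent and identically distributed, and their logarithms have finite non-zero variance. For odd length $n$ we prove that the squared fluxes of the collisions nearest to the band centre, divided by $n$, converge to a Poisson process. Even lengths need an explicit modification. If the logarithms also have an exponential moment and a density of bounded variation, we control all the collisions at once and obtain Poisson and Gaussian laws for the number of non-real eigenvalues in weak fields. The spacings of the Poisson process are rescaled areas enclosed by the paths of colliding eigenvalues. For odd rings with Dyson's gamma-distributed bonds, these areas remain asymptotically independent and exponential at weak disorder, including the white-noise scaling.

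---

**1.** When a real symmetric matrix is deformed into a real non-symmetric one, its eigenvalues can leave the real axis only by colliding. The parameter values at which this happens are called exceptional points. In the disordered ring of Hatano and Nelson [1] the parameter is an imaginary vector potential $g$, and the collisions mark the depinning of individual states.

At fixed $g$ the spectrum of a long ring is well understood. Goldsheid and Khoruzhenko [2] showed that its complex part follows the curve $\gamma(z)=|g|$, where $\gamma$ is the Lyapunov exponent. They later proved that the eigenvalues on this curve are regularly spaced [3]. For a random potential, Goldsheid and Sodin [4] showed that the eigenvalues with $\gamma>|g|$ are exactly real; see also [5].

It was noticed in [2] that the model with random hopping and no potential is special. There $\gamma(0)=0$, so the limit spectrum is real at $g=0$ and has a complex part at every $g\ne0$. The first exceptional points of a finite ring are therefore pure fluctuations, invisible in the limit spectrum. What is their joint law?

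The closest results known to us concern the Hermitian chain. Kotowski and Virág [6] proved the universality of Dyson's singularity [7] and described the smallest eigenvalues through the wells of a Brownian path. That eigenvalue process is not Poisson. The asymptotics of $\gamma$ near zero were found in [8]. For Markov generators on a ring, the onset of a complex spectrum was studied at the physical level of rigour in [9].

We show that the exceptional points near the band centre, unlike the eigenvalues, are governed by a Poisson process, in the variable $g^2$. The results are statements (I) and (II) of Section 2 and statement (III) of Section 4. Section 5 applies them to the number of non-real eigenvalues.

The eigenvalue equation is
$$-e^{\xi_{k-1}-g}\psi_{k-1}-e^{\eta_k+g}\psi_{k+1}=z\psi_k,\qquad k\in\mathbb Z/n\mathbb Z,\quad n\ge3. \tag{1}$$
Put
$$x_k=\tfrac12(\xi_k+\eta_k),\quad c_k=e^{x_k},\quad C=c_1\cdots c_n,\quad b=ng+\tfrac12\sum_k(\eta_k-\xi_k).$$
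We call $b$ the flux, and write $\langle\cdot\rangle$ for expectation.

Our *basic assumptions* are that the pairs $(\xi_k,\eta_k)$ are independent and identically distributed, with zero means and finite variances, and that $\sigma^2=\langle x_1^2\rangle>0$. Non-zero means would only shift $g$ and rescale $z$. Where stated, we also assume

**(R)** $x_1$ has a density of bounded variation, and $\langle e^{t|x_1|}\rangle<\infty$ for some $t>0$.

Uniform, exponential and log-normal bonds all satisfy (R). Below, "w.h.p." means with probability tending to one, and $O_P(1)$ denotes a quantity bounded in probability. The letters $K,\delta$ denote positive constants that may change from line to line.

**2.** We first reduce the problem to the critical values of one polynomial. Let $p\in\{0,1\}$ be the parity of $n$. *The indices $i,j$ always have this parity.*

Bond $k$ joins sites $k$ and $k+1$. A matching $M$ is a set of bonds no two of which share a site. Let $\mathcal M_j$ be the set of matchings leaving $j$ sites uncovered, and put
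$$E(M)=\sum_{k\in M}x_k-\sum_{k\notin M}x_k,\qquad a_j=\sum_{M\in\mathcal M_j}e^{E(M)},\qquad D(w)=\sum_j(-1)^{(n-j)/2}a_jw^j .$$
Expansion of the determinant shows that $z=-w$ is an eigenvalue of (1) if and only if
$$D(w)=2\cosh b. \tag{2}$$

Likewise, the Hermitian matrix with entries $c_ke^{\pm\mathrm i\phi/n}$ in positions $(k,k+1)$ and $(k+1,k)$ has characteristic polynomial $C[D(w)-2\cos\phi]$. We denote by $H$ this matrix at $\phi=\pi/2$. The equation $D=y$ thus has only real roots when $-2\le y\le2$. Hence the zeros of $D$ are real and simple, and its critical values have modulus at least $2$.

Label the positive zeros $\lambda_p<\lambda_{p+2}<\dots<\lambda_{n-2}$, and set $\lambda_{-1}=0$, $\lambda_{-2}=-\lambda_0$. Define $\beta_j\ge0$ by
$$2\cosh\beta_j=\max\{|D(w)|:\lambda_{j-2}\le w\le\lambda_j\}.$$
These are the Marchenko–Ostrovskii heights [10]. On $(\lambda_{j-2},\lambda_j)$ the sign of $D$ is $(-1)^{(n-j)/2}$. A positive hump of $D$ loses its two roots of (2) when $2\cosh b$ passes its top. Since $D(-w)=(-1)^nD(w)$, the number of non-real eigenvalues is
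$$\mathcal N=\sum_j m_j\,\mathbf 1\{\beta_j<|b|\}. \tag{3}$$
For odd $n$, all $m_j=2$. For even $n$, $m_j=0$ unless $j\equiv n \pmod 4$; in that case $m_j=4$ for $j>0$ and $m_0=2$. So the exceptional points are all the $\beta_j$ for odd $n$, and every second one for even $n$.

For $j\ge1$ let $G_j$ be the part of $(\lambda_{j-2},\lambda_j)$ where $|D|\ge2$, and put
$$A_j=\int_{G_j}\operatorname{arccosh}\frac{|D(w)|}{2}\,\frac{dw}{w}. \tag{4}$$
Two eigenvalues that collide at $b=\beta_j$ trace an arch in the $(\log|z|,b)$-plane as $b$ grows from zero. Its height is $\beta_j$ and its area is $A_j$.

To describe the limit, take independent standard Gaussians $Z_0,Z_1,\dots$ and set
$$R_j=(Z_0^2+Z_1^2+\dots+Z_j^2)^{1/2},\qquad R_{-1}=0,\qquad \rho_j=\sum_{i>j}\frac{R_i-R_{i-2}}{i}.$$
The variables $(R_j^2-R_{j-2}^2)/2$, $j\ge1$, are independent standard exponentials. For odd $j$ the points $R_j^2/2$ therefore form a Poisson process of unit rate. For even $j$ they form such a process started from the point $Z_0^2/2$.

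Almost surely $R_j\sim j^{1/2}$, and summation by parts gives $\rho_j\sim j^{-1/2}$. So there is a finite random $\theta\ge1$ with
$$\theta^{-1}\le R_j/\sqrt{j+1}\le\theta,\qquad \theta^{-1}\le\rho_j\sqrt{j+1}\le\theta\qquad\text{for all }j. \tag{5}$$

We prove the following, as $n\to\infty$ with fixed parity.

**(I)** *Under the basic assumptions, jointly in distribution for any finite set of indices (with $j\ge1$ in the last relation),*
$$\frac{\beta_j}{\sigma\sqrt n}\to R_j,\qquad \frac{\log\lambda_j}{\sigma\sqrt n}\to-\rho_j,\qquad \frac{jA_j}{\sigma^2n}\to\frac{R_j^2-R_{j-2}^2}{2}. \tag{6}$$

**(II)** *If (R) also holds, the disorder and the sequence $(R_j)$ can be coupled for each $n$ so that*
$$\max_{j\le n/\log^3n}\frac{|\beta_j-\sigma\sqrt n\,R_j|}{(j+1)\log n}=O_P(1). \tag{7}$$
*Moreover, for some $\nu\ge2$ depending only on the law of $x_1$, w.h.p.*
$$\beta_j\ge n/\log^\nu n\qquad\text{for all }j>n/\log^3n. \tag{8}$$

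The proof of (I) has four steps. We replace the sums $a_j$ by their largest terms, compare the result with $\beta_j$, solve one special model exactly, and pass to general disorder.

(a) Define
$$V_j=\max_{\mathcal M_j}E,\qquad h_j=\tfrac12(V_{j+2}-V_j),\qquad u_j=V_j-jh_j .$$
For an arc $I$ of at most $n$ consecutive bonds, let $S_I(x)=x_k-x_{k+1}+\cdots$ be the alternating sum along it. Put $\|x\|=\max_I|S_I(x)|$. We claim that for all $x,x'\in\mathbb R^n$ and $j\le n-2$,
$$|h_j(x)-h_j(x')|\le\|x-x'\|,\qquad |u_j(x)-u_j(x')|\le(2j+1)\|x-x'\|, \tag{9}$$
$$|\log\lambda_j+h_j|\le\tfrac32\log n. \tag{10}$$

Let $M\in\mathcal M_j$ and $M'\in\mathcal M_{j+2}$. Some component of $M\triangle M'$ is an arc $I$ with one more bond from $M$ than from $M'$. Then $M\triangle I\in\mathcal M_{j+2}$, $M'\triangle I\in\mathcal M_j$, and
$$E(M\triangle I)-E(M)=E(M')-E(M'\triangle I)=-2S_I. \tag{11}$$
If $M$ is optimal for $x$ and $M'$ for $x'$, this gives $h_j(x)\ge-S_I(x)$ and $h_j(x')\le-S_I(x')$. By symmetry the first bound in (9) follows. For $M\in\mathcal M_p$, $E(M)$ is, up to sign, an alternating sum around the ring. So $V_p$ is also $1$-Lipschitz, and $V_j=V_p+2\sum_{i<j}h_i$ gives the second bound.

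Now fix $x$. If $M'$ is optimal and $M$ is arbitrary, (11) gives $E(M\triangle I)\ge E(M)+2h_j$. There are at most $n^2$ arcs, so $e^{2h_j}a_j\le n^2a_{j+2}$. Exchanging the roles of $M$ and $M'$ gives $e^{-2h_j}a_{j+2}\le n^2a_j$.

Next, for $j=p+2k$ the ratio $a_j/a_p$ is the elementary symmetric function $e_k$ of the numbers $\lambda_i^{-2}$. Removing the smallest number from each $(k+1)$-subset shows that $e_{k+1}\le n\lambda_j^{-2}e_k$. Adding the largest missing number to each $k$-subset shows that $\lambda_j^{-2}e_k\le ne_{k+1}$. These four inequalities prove (10).

(b) For $w>0$, factorising $D$ gives
$$\log|D(w)|=L(w)+\sum_i\log\bigl(1-e^{-2|\log(w/\lambda_i)|}\bigr), \tag{12}$$
where
$$L(w)=\log a_p+p\log w+2\sum_i\log^+(w/\lambda_i).$$
As a function of $\log w$, $L$ has slope $j$ between $\lambda_{j-2}$ and $\lambda_j$. Put $U_j=L(\lambda_j)$. We have $u_j=V_p-ph_j+2\sum_{i<j}(h_i-h_j)$ and $0\le\log a_p-V_p\le\log n$. Hence (10) yields
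$$|U_j-u_j|\le3(j+1)\log n. \tag{13}$$

Let $n_j$ be the number of positive zeros not exceeding $n\lambda_j$. If $0<\varepsilon\le\frac12$ and $\lambda_{j-2}\le e^{-2\varepsilon}\lambda_j$, then
$$U_j-j-n_j\log(1/\varepsilon)-2\le\beta_j\le U_j. \tag{14}$$
The upper bound holds because the sum in (12) is negative. For the lower bound take $w=e^{-\varepsilon}\lambda_j$. Every term of the sum is then at least $\log\varepsilon$, and the terms with $\lambda_i>n\lambda_j$ add up to at least $-1$. Finally, $\beta_j\ge\log|D(w)|-\log2$.

(c) Let $x=-y$, where $y_1,\dots,y_n$ are independent standard exponentials. Put $u_n=V_n=\sum y_k$ and $h_n=0$. We show that *the ratios $u_j/u_{j+2}$, $p\le j\le n-2$, are independent of each other and of $u_n$, and*
$$\mathbf P\{u_j/u_{j+2}\le t\}=t^{j+1},\qquad0\le t\le1. \tag{15}$$
The tool is the decimation of Ma, Dasgupta and Hu, whose exponential fixed point on the infinite line is due to Fisher [11]. Its Brownian counterpart appears in [12].

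The ratios depend only on $y/u_n$, which is uniform on the simplex and independent of $u_n$. So let $y$ be uniform on the simplex $\sum y_k=1$. We use induction on $n$, allowing also the ring with two sites and two bonds.

Let $y_k$ be the smallest coordinate. As $E(M)=1-2\sum_{l\in M}y_l$, we have $h_{n-2}=y_k$ and
$$u_{n-2}=1-ny_k=:t.$$
The vector $(y_l-y_k)_{l\ne k}$ is uniform on a solid simplex of dimension $n-1$, and its coordinate sum is $t$. Thus $t$ has distribution function $t^{n-1}$, which is (15) for $j=n-2$. The same vector divided by $t$ is uniform on a simplex and independent of $t$. This settles $n=2,3$.

Let $n\ge4$. Adding a constant $s$ to all the $x_l$ changes $V_j$ by $-sj$, so it leaves $u_j$ unchanged for $j\le n-2$. We may therefore subtract the minimum from all the $y_l$, after which $y_k=0$. Replace the bonds $k-1,k,k+1$ by one bond of weight $y_{k-1}+y_{k+1}$. This produces weights $y'$ on a ring of length $n-2$.

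A non-empty matching of given size and least weight can be chosen to contain either $k$ or both $k\pm1$. Indeed, otherwise we replace its bond adjacent to $k$, or any bond if there is none, by $k$. Such matchings correspond bijectively to the matchings of the shorter ring, with the same weight and the same number of uncovered sites. Hence $V_j$ and $u_j$, $j\le n-2$, are the same for $y$ and $y'$.

Place the merged bond first. Then $y'/t$ is independent of $t$, and its density on the simplex is proportional to its first coordinate. Rotate the ring uniformly at random. This does not change the $u_j$, and makes the density proportional to the sum of the coordinates, that is, uniform. The induction is complete.

The ratios $R_j/R_{j+2}$ have the same laws (15), and are independent of each other and of $R_n$, by the standard beta–gamma identities. We can therefore couple so that
$$u_j=u_nR_j/R_n\qquad\text{for all }j\le n. \tag{16}$$
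The definitions give $u_i-u_{i-2}=i(h_{i-2}-h_i)$, and so
$$h_j=(u_n/R_n)(\rho_j-\rho_n). \tag{17}$$

(d) Put $x_k^*=\sigma(1-y_k)$, which has the same mean and variance as $x_k$. Then $u_j(x^*)=\sigma u_j(-y)$ and $h_j(x^*)=\sigma h_j(-y)-\sigma$. Also $u_n/R_n=\sqrt n+O_P(1)$. For any coupling of $x$ with $x^*$, Eqs. (5), (9), (10), (13), (16) and (17) give, uniformly in $j$,
$$|U_j-\sigma\sqrt nR_j|\le(j+1)\bigl(2\|x-x^*\|+3\log n+O_P(1)\bigr), \tag{18}$$
$$|\log\lambda_j+\sigma\sqrt n\rho_j|\le\|x-x^*\|+\tfrac32\log n+O_P(1). \tag{19}$$

By Donsker's theorem, the rescaled walks $\sum_{k\le m}(-1)^kx_k$ and $\sum_{k\le m}(-1)^kx^*_k$ have the same Brownian limit. Skorokhod's representation then provides a coupling with $\|x-x^*\|/\sqrt n\to0$ in probability. The second limit in (6) follows from (19).

The $\rho_j$ decrease strictly. So for fixed $j$, w.h.p. Eq. (14) applies with $\varepsilon=\frac12$ and $n_j\le j+1$. With (18), this gives the first limit.

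For the third, extend the function $\operatorname{arccosh}(|D|/2)$ by zero to $(\lambda_{j-2},\lambda_j)$. By (12) it never exceeds $L^+$, and it is at least $L^+-2$ on $[n\lambda_{j-2},\lambda_j/n]$. Integrating in $\log w$, and putting $U_{-1}=0$, we get
$$A_j=\frac{(U_j^+)^2-(U_{j-2}^+)^2}{2j}+O(U_j^+\log n).$$
This proves (I).

**3.** Statement (I) does not exclude early collisions far from the band centre. To rule them out we follow the scheme of [4], which combines a bound on level spacings with growth estimates on a mesh of energies. Here the estimates must remain uniform as $w\to0$, where $\gamma$ vanishes. We assume (R) throughout this section.

(e) *W.h.p. $\log(\lambda_{j+2}/\lambda_j)\ge3n^{-9}$ for all $p\le j\le n-4$.*

We use Minami's estimate in the following form [13]. Add to a fixed Hermitian $n\times n$ matrix a diagonal matrix with independent entries whose densities are at most $\varrho$. Then the probability of two or more eigenvalues in an interval $I$ is at most $K(\varrho n|I|)^2$.

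Let $\Xi=\operatorname{diag}(\zeta_k)$, with the $\zeta_k$ uniform on $[1,1+n^{-2}]$ and independent of each other and of $x$. The matrix $\tilde H=\Xi^{-1/2}H\,\Xi^{-1/2}$ is obtained from $H$ by replacing $x_k$ with $x_k-\frac12\log(\zeta_k\zeta_{k+1})$. Since the density of $x_k$ has bounded variation, the laws of $H$ and $\tilde H$ differ by $O(1/n)$ in total variation.

Let $\varepsilon=n^{-8}$, and suppose that $\tilde H$ has two eigenvalues in $[w(1-\varepsilon),w(1+\varepsilon)]$. The identity
$$H/w-\Xi=\Xi^{1/2}(\tilde H/w-1)\,\Xi^{1/2}$$
shows that $|(H/w-\Xi)\varphi|\le2\varepsilon|\varphi|$ on a two-dimensional subspace. So $H/w-\Xi$ has two eigenvalues in $[-2\varepsilon,2\varepsilon]$. Conditionally on $H$, this has probability at most $Kn^6\varepsilon^2$.

By (I) and the bound $\lambda_j\le2\max c_k$, w.h.p. all $|\log\lambda_j|\le n$. Sum over the $O(n/\varepsilon)$ points of this range with $\log w\in\frac{\varepsilon}{4}\mathbb Z$. The total probability is $O(1/n)$, so w.h.p. all logarithmic spacings exceed $\varepsilon/4$. This proves (e).

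(f) Let $P_m(w)$, $m<n$, be the leading principal minors of $w-H$, so that $P_{m+1}=wP_m-c_m^2P_{m-1}$. *For some $\nu\ge2$, w.h.p.*
$$\max(|P_{n-1}(w)|,|P_{n-2}(w)|)\ge\exp(2n/\log^\nu n) \tag{20}$$
*at every point of the mesh $\log w\in n^{-9}\mathbb Z$, $|\log w|\le\log^2n$.*

The event
$$\mathcal E=\{\max|x_k|\le\log^2n-1,\ |\log C|\le n^{2/3}\}$$
holds w.h.p. It suffices to show, at each mesh point, that the probability that $\mathcal E$ holds and (20) fails is at most $e^{-\sqrt n}$.

Consider large $w$ first. The ratios $r_m=P_m/P_{m-1}$ satisfy $r_{m+1}=w-c_m^2/r_m$, and $c_m$ is independent of $r_1,\dots,r_m$. As $x_1$ has a bounded density, $\sup_{a\in\mathbb R}\langle|1-ac_1^2|^{-1/2}\rangle<\infty$. Hence
$$\langle|P_{n-1}|^{-1/2}\rangle\le(Kw^{-1/2})^{n-1}.$$
Markov's inequality settles all $w\ge w'$, for a large constant $w'$.

For $w\le w'$ introduce
$$T_k=\begin{pmatrix}c_k^{-1}&0\\0&c_k\end{pmatrix}B,\qquad B=\begin{pmatrix}w&-1\\1&0\end{pmatrix},\qquad v_k=T_k\cdots T_1v_0 .$$
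If $v_0=(1,0)^T$, then $v_m=(c_1\cdots c_m)^{-1}(P_m,c_m^2P_{m-1})^T$. We claim that there is a block length $\ell=\ell(w)\le K\log^4n$ such that
$$\langle\log|v_\ell|\rangle\ge\mu:=(\log n)^{-K}\qquad\text{for every unit vector }v_0. \tag{21}$$

Assume this for the moment. The increment $X$ of $\log|v_k|$ over a block satisfies $|X|\le\sum(|x_k|+K)$, the sum being over the block. By (R) and Jensen's inequality, $\langle X^2e^{t|X|}\rangle\le K\ell^2$ for $t\le\delta/\ell$. Taking $t=\delta\mu/\ell^2$ we obtain, conditionally on the earlier blocks,
$$\langle e^{-tX}\rangle\le1-t\mu+Kt^2\ell^2\le e^{-t\mu/2}.$$
The $N=\lfloor(n-1)/\ell\rfloor$ blocks therefore gain at least $N\mu/4$, except with probability $e^{-Nt\mu/4}$. On $\mathcal E$, the remaining steps and the factors $c_k$ in $v_{n-1}$ cost $O(n^{2/3})$. This gives (20).

To prove (21) on a fixed interval $[w'',w']$ with $w''>0$, we use Furstenberg's theorem [14]. It applies to independent identically distributed matrices in $SL(2,\mathbb R)$ with integrable log-norm, generating a non-compact group with no finite invariant set of directions. It states that $\ell^{-1}\langle\log|v_\ell|\rangle$ tends to a positive limit, uniformly in the unit vector $v_0$.

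Our group contains a hyperbolic diagonal matrix. It is thus non-compact, and a finite invariant set can contain only coordinate axes. But $T_k$ maps the second axis to the first, and the first off both axes. So the theorem applies. Continuity in $(w,v_0)$ and compactness give (21) with bounded $\ell$.

It remains to treat small $w$. Put $m=\lceil\log^2w\rceil$ and $\ell=4m+1$. Let $s_k$ and $\tilde s_k$ be the slopes (second coordinate over first) of $v_k$ and $Bv_{k-1}$. Then
$$\tilde s_k=1/(w-s_{k-1}),\qquad s_k=c_k^2\tilde s_k .$$
The function $q\mapsto\langle\log((1-q)c_1^{-2}+qc_1^2)\rangle$ is concave on $[0,1]$, vanishes at both ends, and is positive at $\frac12$. Also $|Bv|\ge|v|/(1+w)$. Therefore
$$\langle\log|v_\ell|\rangle\ge-\ell w+\delta\sum_{k=1}^{\ell}\bigl\langle\min(\tilde s_k^{\,2},\tilde s_k^{-2})\bigr\rangle. \tag{22}$$

Set $k_0=0$ if $|s_0|\le1$, and $k_0=1$ otherwise. Consider the pattern
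$$|s_k|\le1\ \text{ for even }k-k_0,\qquad|s_k|\ge1\ \text{ for odd }k-k_0,\qquad0\le k\le\ell. \tag{23}$$
Suppose that it holds. For even $k-k_0$ we have
$$s_{k+2}=\frac{c_{k+2}^2}{c_{k+1}^2(1-w/s_{k+1})}\,(s_k-w),$$
with a positive prefactor. Let $\Pi_l$ be the product of the first $l$ prefactors. Then $\log\Pi_l=2W_l+O(mw)$, where $W_l=\sum_{r=1}^l(x_{k_0+2r}-x_{k_0+2r-1})$. Summing the recursion gives
$$w\sum_{l=0}^{2m-1}\Pi_l^{-1}=s_{k_0}-s_{k_0+4m}/\Pi_{2m},\qquad\text{whence}\qquad w\le\Pi_m+\Pi_m/\Pi_{2m}.$$
If $W_m\le-\sqrt m$ and $W_{2m}-W_m\ge\sqrt m$, the last inequality reads $w\le Kw^2$, which is false for small $w$. By the central limit theorem and (R), with probability at least $\delta$ these two conditions hold together with $\max_{k\le\ell}|x_k|\le K\log\ell$.

On this event (23) fails, at a first index $k\ge1$. Then $|s_{k-1}|$ and $|s_k|$ are both at most $1$ or both at least $1$. In the first case $\frac12\le|\tilde s_k|\le c_k^{-2}$, and in the second $c_k^{-2}\le|\tilde s_k|\le2$. So the right side of (22) is at least $\delta\ell^{-K}-\ell w$. For small $w$ the second term is negligible. This proves (21), and with it (f).

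We can now prove (II). By the Komlós–Major–Tusnády theorem [15], a centred random walk whose steps have an exponential moment can be coupled with a Gaussian walk of the same variance so that w.h.p. they differ by at most $K\log n$ up to time $n$. Apply this to the even and to the odd terms of $x$ and of $x^*$. We get a coupling with $\|x-x^*\|\le K\log n$ w.h.p.

Let $j\le n/\log^3n$. By (5) and (19), w.h.p. for all such $j$ the inequality $\lambda_i\le n\lambda_j$ implies $\rho_i\ge\rho_j/2$. Hence $n_j\le4\theta^4(j+1)$. By (e) we may take $\varepsilon=n^{-9}$ in (14), and (7) follows from (18).

Let $j>n/\log^3n$. By (5), (19) and $\mathcal E$, w.h.p. all the intervals $(\lambda_{j-2},\lambda_j)$ lie in the range of the mesh. By (e), each contains a mesh point $w$ at distance at least $d=e^{-2\log^2n}$ from the spectrum of $H$. The ratios $P_{n-1}/(CD)$ and $P_{n-2}/(CD)$ are principal minors of $(w-H)^{-1}$ of orders one and two, so their moduli are at most $d^{-2}$. Thus (20) gives
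$$\log|D(w)|\ge2n/\log^\nu n-O(n^{2/3}),$$
and (8) follows.

**4.** There is a second route to the exponential variables in (6). It works when the disorder decreases with $n$, where the largest terms need no longer dominate the sums $a_j$. The areas (4) are action variables of Flaschka–McLaughlin type [16]. The idea of writing a statistical ensemble in such variables goes back at least to McKean and Vaninsky [17].

In this section we use Dyson's ensemble [7]. The $c_k^2$ are independent and gamma distributed, with mean $1$ and shape parameter $\alpha=\alpha_n$. For large $\alpha$ the variance of $x_k$ is $\sigma^2\sim1/(4\alpha)$.

**(III)** *Let $n\to\infty$ through odd values, with $\alpha/\log n\to\infty$. Take a fixed number of distinct odd indices $j$, which may depend on $n$ but satisfy $j/n\to0$. Then the variables*
$$t_j=4\alpha jA_j/n$$
*converge in distribution to independent standard exponentials.*

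The normalisation agrees with (6). The statement covers the white-noise scaling $\alpha\asymp n$ and the regimes on both sides of it.

(g) Fix $C$. The conditional density of $x$ on the hyperplane $\sum x_k=\log C$ is proportional to $e^{-\alpha S}$, where $S=\sum c_k^2$. Write
$$D(w)=w^n/C+\sum_{i\le n-2}d_iw^i,$$
so that $S=-Cd_{n-2}$. Let $\mathcal D$ be the open set of such polynomials with real simple zeros and all critical values of modulus greater than $2$. We show that *the $A_j$ are local coordinates on $\mathcal D$, and the conditional law of $D$ is*
$$\text{const}\cdot e^{-\alpha S}\,|dA_1\wedge dA_3\wedge\dots\wedge dA_{n-2}|. \tag{24}$$

Let $\pm\mu_j$, with $0<\mu_1<\mu_3<\dots<\mu_{n-2}$, be the zeros of $P_{n-1}$. Let $\tilde P$ be the minor of $w-H$ on the sites $2,\dots,n-1$. Then
$$CD=wP_{n-1}-c_{n-1}^2P_{n-2}-c_n^2\tilde P .$$
At $w=\mu_j$ the Desnanot–Jacobi identity gives $P_{n-2}\tilde P=(c_1\cdots c_{n-2})^2$. By interlacing, $\tilde P(\mu_j)$ has the sign of $P_{n-1}'(\mu_j)$. Hence
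$$D(\mu_j)=(-1)^{(n-j)/2}\,2\cosh\kappa_j,\qquad e^{\kappa_j}=c_n^2|\tilde P(\mu_j)|/C. \tag{25}$$
Counting sign changes shows that $\mu_j\in G_j$.

We need a known Jacobian [18]. A Jacobi matrix with diagonal $f_k$ and off-diagonal $e_k>0$ is determined bijectively by its ordered eigenvalues $\chi_l$ and the squared first components $\pi_l$ of its unit eigenvectors. The vector $\pi$ ranges over the open simplex, and
$$\prod df_k\prod\frac{de_k}{e_k}=\text{const}\cdot\prod d\chi_l\;\frac{d\pi}{\prod\pi_l}.$$

Take the open chain on the sites $1,\dots,n-1$ with real bonds $c_k$, and restrict its square to the odd sites. The diagonal of this matrix is $c_1^2,\,c_2^2+c_3^2,\dots$, and its off-diagonal is $c_1c_2,\,c_3c_4,\dots$. It is an arbitrary positive definite Jacobi matrix, with eigenvalues $\mu_j^2$ and weights $\pi_j=2\tilde P(\mu_j)/P_{n-1}'(\mu_j)$.

The passage from $x_1,\dots,x_{n-2}$ to $(f_k,\log e_k)$ is triangular, with Jacobian $\prod2c_j^2=\prod2\mu_j^2$. Adjoining $x_n$, we find that Lebesgue measure on the hyperplane is proportional to
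$$\prod d\log\mu_j\;d\log(c_n^2\pi_j)=\prod d\log\mu_j\;d\kappa_j,$$
where the $\kappa_j$ range over all real numbers.

By (25) and interpolation, outside a null set the data $(\mu,\kappa)$ are equivalent to a polynomial $D\in\mathcal D$, points $\mu_j\in G_j$, and the signs of the $\kappa_j$. Use the branch $\sqrt{D^2-4}=D\sqrt{1-4/D^2}$. At fixed $\mu$,
$$\frac{\partial|\kappa_j|}{\partial d_i}=\frac{\mu_j^i}{\sqrt{D(\mu_j)^2-4}},\qquad\text{while}\qquad\frac{\partial A_j}{\partial d_i}=\int_{G_j}\frac{w^i}{\sqrt{D^2-4}}\,\frac{dw}{w}. \tag{26}$$
The determinant of the first matrix is of Vandermonde type and has a constant non-zero sign. Integrating it against $\prod d\log\mu_j$ gives the determinant of the second. This proves (24).

(h) It remains to show that $S$ is almost linear in the chosen areas. Put
$$\Omega_j=\frac{\partial(\alpha S)}{\partial t_j}=\frac{n}{4j}\frac{\partial S}{\partial A_j},\qquad\Lambda=2\max c_k .$$
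*Then $|\Omega_j|\le\Lambda^2$. Moreover $\Omega_j\to1$ along any sequence with $\max|c_k-1|\to0$ and $j/n\to0$.*

The set $\Sigma=\{w\in\mathbb R:|D(w)|\le2\}$ consists of $n$ bands in $[-\Lambda,\Lambda]$. Its Green function is
$$\gamma_n=n^{-1}\log\bigl|(D+\sqrt{D^2-4})/2\bigr|,$$
and each band has equilibrium measure $1/n$. Call the $j$ bands between $-G_j$ and $G_j$ inner.

The function $Q=-w^{-1}\partial D/\partial A_j$ is an even polynomial of degree at most $n-3$. Put
$$f(w)=\operatorname{Re}\int_{\max\Sigma}^w\frac{Q\,dw}{\sqrt{D^2-4}} .$$
The integrand is imaginary on the bands and $O(w^{-3})$ at infinity. So $f$ is single-valued, bounded, harmonic off $\Sigma$, and constant on each band. By (26), its increment across $G_i$ is $-1$ if $i=j$ and zero otherwise. Thus $f$ is the harmonic measure of the inner bands, and $f(\infty)=j/n$.

The coefficient of $w^{n-3}$ in $Q$ is $C^{-1}\partial S/\partial A_j$. Therefore
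$$F_n:=nf/j=1-2\Omega_j\operatorname{Re}w^{-2}+O(|w|^{-4}). \tag{27}$$
As $F_n$ is positive and harmonic for $|w|>\Lambda$, we get $|\Omega_j|\le\Lambda^2$.

Now let $\max|c_k-1|\to0$ and $j/n\to0$. By Weyl's inequality the inner bands shrink to the origin. The difference between $\gamma_n$ and the Green function of $[-\Lambda,\Lambda]$ is non-negative and harmonic off that interval. At infinity it equals $\log(\Lambda/2)-n^{-1}\log C$, which tends to zero. So, off $[-2,2]$, $\gamma_n$ converges locally uniformly to the Green function of $[-2,2]$.

By Harnack's theorem, every subsequence of $F_n$ has a positive harmonic limit point $F$ off $[-2,2]$. We show that $F$ tends to zero at each $t\in[-2,2]$, $t\ne0$.

Put $r=|t|/4$. For large $n$, $F_n$ is subharmonic in the disc $|w-t|<2r$. Harnack's inequality in the half-planes gives $F_n\le K/|\operatorname{Im}w|$ there. Let $d(w)$ be the distance to the boundary of this disc, and let $Y=\max dF_n$ be attained at $w_0$. Within distance $d(w_0)/2$ of $w_0$ we have $F_n\le2Y/d(w_0)$, and hence
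$$F_n(w)\le\bigl(2KY/(d(w_0)|\operatorname{Im}w|)\bigr)^{1/2}.$$
The mean value inequality at $w_0$ now gives $Y\le K\sqrt Y$. So $F_n\le K_1$ for $|w-t|\le r$, with $K_1$ independent of $n$.

For a large constant $K_2$, the maximum principle off $\Sigma$ gives
$$F_n(w)\le2K_1r^{-2}\operatorname{Re}(w-t)^2+K_2\gamma_n(w),\qquad|w-t|\le r .$$
Indeed, on $\Sigma$ the left side vanishes and the right side is non-negative. On the circle, the first term is at least $K_1$ where $|\operatorname{Im}w|\le r/2$, and elsewhere $\gamma_n$ is bounded away from zero. Letting $n\to\infty$ and then $w\to t$ gives $F(w)\to0$.

Substitute $w=\zeta+1/\zeta$, $|\zeta|<1$. The Herglotz measure of $F$ is then concentrated at $\zeta=\pm\mathrm i$. It has mass one and is symmetric under conjugation. Hence
$$F=\operatorname{Re}\frac{1-\zeta^2}{1+\zeta^2}=1-2\operatorname{Re}w^{-2}+\cdots .$$
Comparison with (27) proves (h).

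To finish, note that $\alpha/\log n\to\infty$ and Chernoff's bound make $\max|c_k-1|$ tend to zero in probability and $\Lambda^2$ uniformly integrable. Thus $\langle|\Omega_j-1|\rangle\to0$. Fix $s_i\ge0$ for the chosen indices, and put
$$\Psi=\exp\Bigl(-\sum_{i\ne j}s_it_i\Bigr),\qquad\Phi=(1-e^{-s_jt_j})\Psi .$$
The vector field $\partial/\partial t_j$ preserves the volume form in (24). Integration by parts gives
$$\langle\partial\Phi/\partial t_j\rangle=\langle\Omega_j\Phi\rangle. \tag{28}$$

To justify this, condition on $C$ and insert smooth cut-offs to the set where $S\le T$ and all $A_i\ge\varepsilon$. This set is compact in $\mathcal D$. The cut-offs in $A_i$, $i\neq j$, are not differentiated. The one in $A_j$ contributes nothing as $\varepsilon\to0$, because $\Phi=O(A_j)$. The one in $S$ contributes $O(1/T)$.

Eq. (28) says that $(1+s_j)\langle e^{-s_jt_j}\Psi\rangle=\langle\Psi\rangle+o(1)$. By induction the joint Laplace transform tends to $\prod(1+s_i)^{-1}$. This proves (III).

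**5.** We end with the number $\mathcal N$ of non-real eigenvalues, under the basic assumptions and (R). Put $s=|b|/(\sigma\sqrt n)$. For every $\varepsilon>0$ there is $K$ such that, for large $n$ and with probability at least $1-\varepsilon$,
$$R_j<s-\Delta\ \Longrightarrow\ \beta_j<|b|\ \Longrightarrow\ R_j<s+\Delta,\qquad\Delta=\frac{Ks^2\log n}{\sqrt n}, \tag{29}$$
for all $j$ and all $|b|<n/\log^\nu n$. Indeed, by (5), (7) and (8), either of the first two inequalities forces $j\le n/\log^3n$ and $j+1\le4\theta^2s^2$. Then (7) gives (29).

Suppose first that $\xi_k=\eta_k$, so that $b=ng$ and $s^2=ng^2/\sigma^2$. Let $g$ depend on $n$. Then:

(i) If $n$ is odd and $n|g|^3\log n\to0$, the total variation distance between the law of $\mathcal N/2$ and the Poisson law of mean $ng^2/(2\sigma^2)$ tends to zero.

(ii) If $ng^2\to\infty$ and $ng^4\log^2n\to0$, then $(\mathcal N-s^2)/(\sqrt2\,s)$ is asymptotically standard Gaussian.

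(iii) If $ng^2\to\infty$ and $|g|<\log^{-\nu}n$, then $\mathcal N\sigma^2/(ng^2)\to1$ in probability.

These follow from (3) and (29). In case (i), $(s+\Delta)\Delta\to0$, so w.h.p. no $R_j$ lies within $\Delta$ of $s$. In cases (ii) and (iii) we have $\Delta\to0$ and $\Delta/s\to0$ respectively, and the limit theorems for the Poisson process apply. For even $n$ we also use that $\sum_{R_j<s}m_j$ differs from $2\,\#\{j:R_j<s\}$ by at most $2$.

Suppose next that $g=0$ and that $\xi_k$ and $\eta_k$ are independent. The flux is now random, and $b/(\sigma\sqrt n)$ tends to a standard Gaussian $Z$. The contribution of two consecutive bonds to $b$ is uncorrelated with $x_{2k}-x_{2k-1}$. By the two-dimensional Donsker theorem, the coupling in step (d) can therefore be made with $Z$ independent of $(R_j)$. By (29), only boundedly many indices contribute to (3), with probability close to one. Hence $\mathcal N$ converges in distribution to $\sum_j m_j\mathbf 1\{R_j<|Z|\}$, as $n\to\infty$ in a fixed class modulo $4$. For odd $n$,
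$$\mathbf P\{\mathcal N=2k\}\to\Bigl\langle e^{-Z^2/2}\frac{(Z^2/2)^k}{k!}\Bigr\rangle=\frac1{\sqrt2}\binom{2k}{k}8^{-k}.$$
For even $n$, the probability of a real spectrum tends to $\mathbf P\{|Z|<R_0\}=\frac12$ if $4$ divides $n$, and to $\mathbf P\{|Z|<R_2\}=\frac12+\frac1\pi$ otherwise.

Statement (I) also has a Hermitian consequence. The middle limit in (6) expresses the joint law of the smallest eigenvalues of Dyson's ring $H$ through one Poisson process. This is an explicit counterpart, on the ring, of the description by Brownian wells in [6].

We have not determined the statistics of the exceptional points at fixed $g\ne0$. We also do not know whether (II) holds for singular distributions, or whether (III) holds in its full range beyond the gamma ensemble.

---

[1] N. Hatano and D. R. Nelson, Phys. Rev. Lett. **77**, 570 (1996).

[2] I. Ya. Goldsheid and B. A. Khoruzhenko, Phys. Rev. Lett. **80**, 2897 (1998); Electron. J. Probab. **5**, no. 16 (2000).

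[3] I. Ya. Goldsheid and B. A. Khoruzhenko, Commun. Math. Phys. **238**, 505 (2003).

[4] I. Goldsheid and S. Sodin, Ann. Appl. Probab. **28**, 3075 (2018).

[5] L. Haeming, arXiv:2407.14233.

[6] M. Kotowski and B. Virág, Commun. Math. Phys. **352**, 905 (2017).

[7] F. J. Dyson, Phys. Rev. **92**, 1331 (1953).

[8] J. De Moor, C. Sadel and H. Schulz-Baldes, arXiv:2411.11063.

[9] D. Hurowitz and D. Cohen, Sci. Rep. **6**, 22735 (2016).

[10] V. A. Marchenko and I. V. Ostrovskii, Math. USSR Sb. **26**, 493 (1975).

[11] S.-K. Ma, C. Dasgupta and C.-K. Hu, Phys. Rev. Lett. **43**, 1434 (1979); D. S. Fisher, Phys. Rev. B **50**, 3799 (1994).

[12] J. Neveu and J. Pitman, in *Séminaire de Probabilités XXIII* (Springer, 1989), p. 239.

[13] N. Minami, Commun. Math. Phys. **177**, 709 (1996). For a general Hermitian background see G. M. Graf and A. Vaghi, Lett. Math. Phys. **79**, 17 (2007), and J.-M. Combes, F. Germinet and A. Klein, J. Stat. Phys. **135**, 201 (2009).

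[14] P. Bougerol and J. Lacroix, *Products of Random Matrices with Applications to Schrödinger Operators* (Birkhäuser, 1985), Part A, Chapters II and III.

[15] J. Komlós, P. Major and G. Tusnády, Z. Wahrsch. Verw. Gebiete **32**, 111 (1975); **34**, 33 (1976).

[16] H. Flaschka and D. W. McLaughlin, Prog. Theor. Phys. **55**, 438 (1976); P. van Moerbeke, Invent. Math. **37**, 45 (1976).

[17] H. P. McKean and K. L. Vaninsky, Commun. Pure Appl. Math. **50**, 593 (1997).

[18] I. Dumitriu and A. Edelman, J. Math. Phys. **43**, 5830 (2002).
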